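# Stable Graph Partitioning: Spatial Regions without Bridges or Sublabels

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial predictor can be summarized by dividing the locations into connected regions and reporting the regional means. A least-squares partition may hold a region together through locations that fit a neighboring region better. Shikuri (2026) restricts such bridges by means of preconstructed sublabel groups. We ask whether they can be eliminated outright. Call a connected partition *stable* if no vertex is closer to the mean of an adjacent region than to the mean of its own. We prove that every tree with real vertex values has a stable partition into any prescribed number $m$ of regions, and we compute one in polynomial time. Consequently, every continuous predictor on a planar domain without holes has a surrogate with $m$ connected regions whose absolute residual is continuous across all boundaries. Every domain with a hole admits a counterexample. We also show that two stable regions exist in every connected graph, and that the tree theorem fails for vector-valued predictions.

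## 1 Introduction

Regional summaries make point-level predictions usable in decisions that are taken region by region. Shikuri (2026) builds such summaries by partitioning a graph of locations into connected subgraphs with small within-region error. Connectivity alone can produce misleading regions, because the optimizer may join two distant areas through a few locations with very different predictions. That paper therefore fixes a collection of sublabel groups and forbids connections that rely on split groups.

Whether a connection counts as a bridge then depends on the chosen groups. However, the offending locations can be recognized without them. Each one borders a region that fits it better, and it stays where it is only to keep its own region connected. This suggests a question: *for a prescribed number of regions, is there always a connected partition with no such location?*

Without connectivity, the answer is classical, since a least-squares partition is a fixed point of the iteration of Lloyd (1982). This argument fails under connectivity, where moving one vertex can split a region and change the number of regions. Related existence results use other notions of stability. For average distances to cluster members, stable partitions exist on the line (Milchtaich and Winter, 2002; Ahmadi et al., 2022). Ahmadi et al. also obtain two clusters in tree metrics and conjecture the same for more clusters. Our notion is different, and we do not settle their conjecture. Demange (2004) and Igarashi and Elkind (2016) construct core-stable and individually stable coalitions on trees, without control over their number. Image segmentation by level lines has been studied through energy minimization (Ballester et al., 2007). We know of no earlier existence theorem for the question above beyond the cases where the least-squares optimum is itself stable.

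In this study, we answer the question for trees and for planar domains. Every tree has a stable partition for every number of regions (Theorem 4.8). A planar domain has the corresponding property exactly when it has no holes (Theorem 5.2). Two stable regions exist in every connected graph (Theorem 5.3). The construction on trees takes time polynomial in both the number of vertices and the number of regions (Theorem 6.1). Appendix A lists the main symbols, and Appendix B contains all proofs.

## 2 Spatial Regionalization

Let $G=(V,E)$ be a connected graph with $n$ vertices. Vertex $i$ has a prediction $f_i\in\mathbb R$ and a weight $w_i\ge0$. For $S\subseteq V$, let
$$
w(S):=\sum_{i\in S}w_i,\qquad \mu(S):=\frac1{w(S)}\sum_{i\in S}w_if_i\quad\text{if }w(S)>0 .
$$
A *region* is a set of positive weight that induces a connected subgraph. An *$m$-partition* divides $V$ into exactly $m$ regions. Its *error* is $\sum_S\sum_{i\in S}w_i(f_i-\mu(S))^2$, where $S$ ranges over its regions.

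With unit weights, this is the squared objective of $\mathrm{GPP}(\Omega_0,\boldsymbol f)$ in Shikuri (2026). There $\Omega_0$ denotes the connected partitions, and $\Omega\subseteq\Omega_0$ those satisfying the sublabel constraint. We allow zero weights in order to represent parts of a spatial domain that contain no location.

## 3 Stable Partition

Let $d_i(t):=|f_i-t|$ be the loss of vertex $i$ when it is represented by the value $t$.

**Definition 3.1.** A vertex $i$ in a region $S$ is *captive* if it has a neighbor in a region $S'$ with $d_i(\mu(S'))<d_i(\mu(S))$. An $m$-partition is *stable* if it has no captive vertex.

The next observation links captive vertices to bridges.

**Proposition 3.2.** Suppose that all weights are positive. In an $m$-partition of minimum error, the removal of any captive vertex disconnects its region.

Hence optimal partitions of paths, cycles and complete graphs are stable. One branching vertex is enough to destroy this property. Take a star with unit weights, center value $2$ and leaf values $0,0,3$. The unique optimal $2$-partition is $\{0,2,0\},\{3\}$, in which the center is captive and bridges the two zeros. This partition is also optimal in $\Omega$ whenever the leaf $3$ forms its own sublabel group. The stable $2$-partitions cut off a zero instead.

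In spatial prediction, the graph stands in for the domain on which the predictor is defined. We therefore also formulate stability on the domain itself. A *planar domain* $\mathcal X$ is a compact connected part of the plane bounded by finitely many disjoint Jordan curves. For a continuous $f:\mathcal X\to\mathbb R$, a *contour* is a connected component of a level set. We assume that the locations $\boldsymbol x_1,\dots,\boldsymbol x_n$ lie on distinct contours, as they do when their predictions are distinct.

**Definition 3.3.** Let $D_1,\dots,D_m$ be connected sets that partition $\mathcal X$, each containing a location. Let $\mu_j$ be the mean prediction of the locations in $D_j$. The partition is *stable* if the absolute residual
$$
e(\boldsymbol x):=|f(\boldsymbol x)-\mu_j|\qquad(\boldsymbol x\in D_j)
$$
is continuous on $\mathcal X$.

Thus a point on a common boundary fits both regions equally well. Regions with different means can meet only where $f=(\mu_j+\mu_{j'})/2$. This is the boundary condition of the piecewise-constant model of Mumford and Shah (1989) with no length penalty. It excludes thin bridges in the following sense.

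**Proposition 3.4.** Let $\mathcal X$ be convex, $f$ be $L$-Lipschitz, and the partition be stable. For all $\boldsymbol x\in D_j$ and $\boldsymbol y\in D_{j'}$,
$$
|f(\boldsymbol x)-\mu_j|\le|f(\boldsymbol x)-\mu_{j'}|+2L\|\boldsymbol x-\boldsymbol y\|_2 .
$$

A narrow corridor can therefore cross another region only if its points fit their own mean almost as well as the surrounding one.

## 4 Existence on Trees

In this section, $G$ is a rooted tree. Let $T_v$ be the subtree rooted at $v$, and let $n_v$ be its number of vertices of positive weight. The arguments apply to any continuous losses $d_i$ that vanish at $f_i$ and increase strictly and without bound on both sides of it. The losses may be asymmetric and may differ between vertices.

### 4.1 Subtree Schedules

When we partition $T_v$, the mean of the region containing the parent of $v$ is still unknown. We therefore prepare a response to every possible value $t$ of that mean.

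**Definition 4.1.** A *$q$-configuration* of $T_v$ divides it into $q$ regions and a connected *open part* $Y$ containing $v$. Its *pull* at $t$ is $\sum_{i\in Y}w_i(f_i-t)$. Give $Y$ the value $t$, and give each region its mean. The configuration is *admissible at $t$* if no vertex of $T_v$ has strictly smaller loss at the value of an adjacent part than at the value of its own part.

The open part is meant to join the parent's region. The symbol $\bot$ denotes the other response, in which the edge to the parent is cut. Its pull is zero.

**Definition 4.2.** A *$q$-schedule* $\Sigma$ is a finite sequence of consecutive closed intervals covering $\mathbb R$, each carrying a $q$-configuration or $\bot$. Single-point intervals are allowed. At each breakpoint, the pull of the later piece must be at least that of the earlier piece.

A *state* is a piece together with a point $t$ of its interval. It is *loaded* if it carries a configuration with $w(Y)>0$. Let $Z(\Sigma)$ be the finite set of $t$ at which some loaded state has zero pull.

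Zero pull in a loaded state means $t=\mu(Y)$. If that state is admissible, its open part can be declared a region, which gives a stable $(q+1)$-partition of $T_v$. The condition on jumps guarantees that zeros exist. This is the intermediate value principle for functions with only upward jumps, as used by Milgrom and Roberts (1994).

**Lemma 4.3.** If $\Sigma$ has a loaded state, then $Z(\Sigma)\ne\emptyset$. A loaded state at $t$ has negative pull if $t>\max Z(\Sigma)$, and positive pull if $t<\min Z(\Sigma)$.

**Definition 4.4.** A family of $q$-schedules $\Sigma_{v,q}$ of $T_v$, for $0\le q\le n_v$, is *valid* if the following hold.

- **(V1)** Every state other than $\bot$ is admissible.
- **(V2)** $\Sigma_{v,0}$ does not use $\bot$. If $\Sigma_{v,q}$ uses $\bot$ at $t$, then $d_v(\nu)\le d_v(t)$ for all $\nu\in Z(\Sigma_{v,q-1})$.
- **(V3)** $Z(\Sigma_{v,q})\ne\emptyset$ for $q<n_v$.

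Each $\nu\in Z(\Sigma_{v,q-1})$ is the mean of the region containing $v$ in some stable $q$-partition of $T_v$. By (V2), the parent may realize $\bot$ by any of these partitions without making $v$ captive.

### 4.2 Region Allocation

Fix a vertex $p$ whose children $c$ have valid families, and put $M:=\sum_cn_c$. The main difficulty is to distribute $q$ regions among the children so that $p$ does not become captive. We do this with a potential that favors means far from $f_p$. Define
$$
r_c(a):=\max_{\nu\in Z(\Sigma_{c,a})}d_p(\nu)\qquad(0\le a<n_c),
$$
$$
P(q):=\max\Bigl\{\sum_c\sum_{a=0}^{q_c-1}r_c(a)\ :\ \sum_cq_c=q,\ \ 0\le q_c\le n_c\Bigr\}\qquad(0\le q\le M).
$$
Let $\theta_q:=P(q)-P(q-1)\ge0$ for $1\le q\le M$, and let $\theta_{M+1}:=0$. The sequences $r_c$ and $\theta$ need not be monotone.

**Lemma 4.5.** A maximizer $(q_c)$ for $P(q)$ satisfies
$$
\theta_q\le r_c(q_c-1)\quad\text{if }q_c>0,\tag{1}
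$$
$$
r_c(q_c)\le\theta_{q+1}\quad\text{if }q_c<n_c,\tag{2}
$$
$$
r_{c'}(q_{c'})\le r_c(q_c-1)\quad\text{if }c'\ne c,\ q_c>0,\ q_{c'}<n_{c'}.\tag{3}
$$

Fix one maximizer for each $q$, and form a *combined schedule* $\Sigma_q^\circ$ of $T_p$ as follows.

1. List the breakpoints of the schedules $\Sigma_{c,q_c}$ in increasing order, keeping each child's own order among ties. Switch one child at each breakpoint.
2. Wherever child $c$ uses $\bot$, insert a stable $q_c$-partition of $T_c$ in which the region containing $c$ has a mean $\nu$ with $d_p(\nu)=r_c(q_c-1)$.
3. Let the open part consist of $p$ and the open parts of the remaining children.

Pulls add, so $\Sigma_q^\circ$ is a $q$-schedule. Some of its states may be inadmissible, and the next lemma locates them. Let $I_q:=\{t:d_p(t)\le\theta_q\}$, which is a compact interval containing $f_p$. Let $J_q(Y)$ be the convex hull of $I_q\cup\{\mu(Y)\}$ if $w(Y)>0$, and let it be $I_q$ otherwise.

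**Lemma 4.6.**

(a) For $1\le q\le M$, every state of $\Sigma_q^\circ$ with $t\in J_q(Y)$ is admissible.

(b) For $0\le q\le M$, $Z(\Sigma_q^\circ)\subseteq I_{q+1}$.

The two parts fit together. A state of $\Sigma_q^\circ$ can fail only outside $I_q$. At such a value of $t$, vertex $p$ prefers every mean in $Z(\Sigma_{q-1}^\circ)$ to $t$, so it can leave its parent.

**Lemma 4.7.** Every vertex has a valid family of schedules.

Applying this lemma at the root gives our main result.

**Theorem 4.8.** Let $G$ be a tree with arbitrary real predictions and nonnegative weights, of which $n_+$ are positive. Then $G$ has a stable $m$-partition for every $m\in\{1,\dots,n_+\}$.

## 5 Planar Domains and General Graphs

Theorem 4.8 can fail in the presence of a single cycle.

**Proposition 5.1.** Let $\Gamma$ be a $5$-cycle of zero-weight vertices with values $16,24,34,44,31$ in cyclic order. Attach to them unit-weight leaves with values $10,30,40,50,20$, respectively. Then $\Gamma$ has no stable $5$-partition.

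On a domain without holes, the contours of a continuous function form a tree-like space. A hole allows them to form the graph $\Gamma$. This leads to a complete characterization.

**Theorem 5.2.** For a planar domain $\mathcal X$, the following are equivalent.

- $\mathcal X$ has no holes.
- For every continuous $f$, every set of $n$ locations on distinct contours, and every $m\in\{1,\dots,n\}$, there is a stable partition of $\mathcal X$ into $m$ sets.

No smoothness of the predictor is needed. If the predictor is also defined inside the holes of a study area, as a Gaussian process mean is, the theorem applies to the filled area.

Cycles cause no obstruction for two regions. The next result covers, in particular, the nearest-neighbor graphs used by Shikuri (2026).

**Theorem 5.3.** Every connected graph with at least two vertices, real predictions and positive weights has a stable $2$-partition.

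Its proof extends the farthest-branch argument of Ahmadi et al. (2022) from tree edges to cuts along a level of the predictions.

The proof of Theorem 4.8 relies on the order of the real line, and this cannot be avoided.

**Proposition 5.4.** For predictions in $\mathbb R^2$ with Euclidean loss, there is a tree with six vertices and positive weights that has no stable $3$-partition.

## 6 Partition Computation

We return to the loss $d_i(t)=|f_i-t|$. Each level of the tree may subdivide many pieces of a schedule, so their number could appear to grow exponentially. Counting strict jumps shows that it stays quadratic.

**Theorem 6.1.** A stable $m$-partition of an $n$-vertex tree can be found with $O(mn^3\log n)$ arithmetic operations. For rational input, all intermediate numbers have polynomial length.

**Corollary 6.2.** Let the locations be the vertices of a triangulated polygon without holes. Let $f$ be linear on each triangle, with distinct values at the locations. For every $m\le n$, a stable partition of the polygon into $m$ sets can be found with $O(mn^3\log n)$ operations. In this partition, no location is closer to the mean assigned to a triangulation neighbor than to its own mean.

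The sets in Corollary 6.2 are connected in the plane. Their locations need not induce connected subgraphs of the triangulation.

The algorithm does not minimize the error. For fixed $m$, the best stable partition of a tree can be found by checking all $\binom{n-1}{m-1}$ sets of cut edges, and Theorem 4.8 ensures that this search succeeds. No bound on the error ratio to the optimum in $\Omega_0$ is possible. Indeed, as the weight of the center in the star of Section 3 tends to zero, the error of the bridged partition tends to zero. Every stable $2$-partition still has error at least $9/2$.

## 7 Conclusion

Bridges can be defined and excluded without sublabel groups. On trees and on planar domains without holes, excluding them places no restriction on the number of regions. Holes and vector-valued predictions each destroy this guarantee. For general graphs with positive weights, we have proved existence for two regions, and the case $m\ge3$ remains open.

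# Supplementary Materials

## A Notation

| Notation | Description |
|---|---|
| $w(S)$, $\mu(S)$ | weight and mean of $S$ |
| $d_i$ | loss of vertex $i$ |
| $e$ | absolute residual on the domain |
| $T_v$, $n_v$ | subtree at $v$, and its number of positive weights |
| $Y$, $\bot$ | open part, and the response that cuts the parent edge |
| $Z(\Sigma)$ | values at which a loaded state has zero pull |
| $r_c$, $P$, $\theta_q$ | quantities defining the allocation at $p$ |
| $\Sigma_q^\circ$ | combined schedule at $p$ |
| $I_q$, $J_q(Y)$ | $\{t:d_p(t)\le\theta_q\}$, and its convex hull with $\mu(Y)$ |

## B Proofs

### B.1 Proof of Proposition 3.2

A vertex that forms a region by itself has zero loss, so it is not captive. Suppose that a captive vertex can be removed without disconnecting its region. Moving it to the better adjacent region gives another $m$-partition. The error strictly decreases with the old means held fixed, and recomputing the means cannot increase it. This contradicts optimality. ∎

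### B.2 Proof of Proposition 3.4

Follow the segment from $\boldsymbol x$ to $\boldsymbol y$, and jump to the last point at which $e=|f-\mu_j|$. If this point is not $\boldsymbol y$, continuity gives another index for which the corresponding equality holds both there and at some later point. Repeat with that index.

No index recurs, so we reach $\boldsymbol y$ after at most $m$ jumps. Each jump changes $e$ by at most $L$ times its length. Therefore
$$
e(\boldsymbol x)\le e(\boldsymbol y)+L\|\boldsymbol x-\boldsymbol y\|_2\le|f(\boldsymbol x)-\mu_{j'}|+2L\|\boldsymbol x-\boldsymbol y\|_2 .\qquad∎
$$

### B.3 Proof of Lemma 4.3

On a loaded piece, the pull equals $w(Y)(\mu(Y)-t)$. On any other piece it is zero. In particular, it is eventually nonpositive on the last piece.

Start from a state with positive pull and move to the right. The pull cannot fall at a breakpoint. Hence it reaches zero within a piece on which it was positive, and that piece is loaded. Thus a state with positive pull at $t$ yields a point of $Z(\Sigma)$ greater than $t$. Symmetrically, a state with negative pull yields a point smaller than $t$. A loaded state with zero pull has $t\in Z(\Sigma)$. These three facts give all the assertions. ∎

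### B.4 Proof of Lemma 4.5

Decreasing $q_c$ by one gives $P(q-1)\ge P(q)-r_c(q_c-1)$, which is (1). Increasing $q_c$ by one gives $P(q+1)\ge P(q)+r_c(q_c)$, which is (2). Moving one unit from $c$ to $c'$ gives $P(q)\ge P(q)-r_c(q_c-1)+r_{c'}(q_{c'})$, which is (3). ∎

### B.5 Proof of Lemma 4.6

A state of $\Sigma_q^\circ$ at $t$ is built from one state at $t$ of each child. Call a child loaded if its state is loaded. A loaded child has $q_c<n_c$, because each of its regions and its open part contain a positive weight.

**Claim.** Suppose that $w(Y)>0$, that $d_p(t)>0$, and that $d_p(t)>r_c(q_c)$ for every loaded child $c$. Then the pull is nonzero and has the sign of $f_p-t$.

By symmetry, let $t>f_p$. For a loaded child $c$, every $\nu\in Z(\Sigma_{c,q_c})$ has $d_p(\nu)<d_p(t)$, and hence $\nu<t$. By Lemma 4.3, the pull of this child is negative. The other children contribute zero. Vertex $p$ contributes $w_p(f_p-t)\le0$, with strict inequality if $w_p>0$. Since $w(Y)>0$, at least one contribution is negative. This proves the claim.

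For (b), take a loaded state with $t\notin I_{q+1}$. Then $d_p(t)>\theta_{q+1}\ge0$, so (2) gives the hypothesis of the claim. The pull is therefore nonzero.

For (a), take an inadmissible state. The conditions on edges inside each $T_c$ hold by (V1) or by stability of the inserted partition. If child $c$ does not use $\bot$, then $c$ and $p$ lie in the same part. If it uses $\bot$, then the condition for $c$ on the edge to $p$ holds by (V2). Hence the violation occurs at $p$, and some child $c$ using $\bot$ satisfies
$$
d_p(t)>r_c(q_c-1).
$$
By (1), $t\notin I_q$. This finishes the proof if $w(Y)=0$.

Otherwise, every loaded child differs from $c$, so (3) gives the hypothesis of the claim. If $t>f_p$, the pull is negative, and both $\mu(Y)$ and $I_q$ lie strictly to the left of $t$. If $t<f_p$, both lie strictly to the right. In either case, $t\notin J_q(Y)$. ∎

### B.6 Proof of Lemma 4.7

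We proceed from the leaves to the root. Suppose that all children of $p$ have valid families. A childless vertex is included as the case $M=0$. Note that $n_p=M+1$ if $w_p>0$, and $n_p=M$ otherwise.

**Construction.** Set $\Sigma_{p,0}:=\Sigma_0^\circ$. Its open part is all of $T_p$, so it is always admissible.

For $1\le q\le M$, consider a piece of $\Sigma_q^\circ$ with interval $K$ and open part $Y$. Keep its configuration on $K\cap J_q(Y)$. Use $\bot$ on the closures of the at most two components of $K\setminus J_q(Y)$. Doing this for every piece defines $\Sigma_{p,q}$.

If $w_p>0$, let $\Sigma_{p,M+1}$ use $\bot$ everywhere.

**Jump condition.** Let $1\le q\le M$. A new breakpoint is an endpoint of some $J_q(Y)$. At the left endpoint, $\bot$ is followed by a configuration with nonnegative pull. At the right endpoint, a configuration with nonpositive pull is followed by $\bot$. Both jumps are allowed.

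At an old breakpoint $t$, each of the two pulls $F$ is replaced by
$$
\begin{cases}
\min\{F,0\}&\text{if }t<\min I_q,\\
F&\text{if }t\in I_q,\\
\max\{F,0\}&\text{if }t>\max I_q .
\end{cases}\tag{4}
$$
The same nondecreasing map acts on both pulls, so their order is preserved. Hence $\Sigma_{p,q}$ is a schedule.

**Validity.** A loaded state with zero pull has $t=\mu(Y)\in J_q(Y)$ and is kept. Therefore
$$
Z(\Sigma_{p,q})=Z(\Sigma_q^\circ)\qquad(0\le q\le M).\tag{5}
$$
Property (V1) follows from Lemma 4.6(a).

If $\Sigma_{p,q}$ uses $\bot$ at $t$, then $d_p(t)\ge\theta_q$. This also holds for $q=M+1$. By (5) and Lemma 4.6(b), every $\nu\in Z(\Sigma_{p,q-1})$ has $d_p(\nu)\le\theta_q$. This proves (V2).

For (V3), let $q<n_p$. If $w_p>0$, every state of $\Sigma_q^\circ$ is loaded. Otherwise $q<M$, so $q_c<n_c$ for some child $c$. That child has a loaded state by (V3), and hence so does $\Sigma_q^\circ$. Lemma 4.3 and (5) now give $Z(\Sigma_{p,q})\ne\emptyset$. ∎

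### B.7 Proof of Theorem 4.8

Let $v$ be the root. By Lemma 4.7 and (V3), $\Sigma_{v,m-1}$ has a loaded state with $t=\mu(Y)$. By (V1), this state is admissible. Its $m-1$ regions together with $Y$ form a stable $m$-partition. ∎

### B.8 Proof of Proposition 5.1

The construction is modeled on the cyclic routing conflicts of Griffin et al. (2002). In a $5$-partition, each region contains exactly one leaf. Label the region by the value of that leaf, which is its mean. We use only connectivity and the following consequence of stability.

> $(*)$ If the ends of an edge have different labels, the average of these labels lies between the values of the two ends.

Applying $(*)$ to the leaf edges leaves these possibilities.

| Cycle vertex | 16 | 24 | 34 | 44 | 31 |
|---|---|---|---|---|---|
| Its leaf | 10 | 30 | 40 | 50 | 20 |
| Possible labels | 10, 20 | 20, 30 | 30, 40 | 40, 50 | 20, 30, 40 |

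No neighbor of vertex $31$ can have label $30$, so vertex $31$ has label $20$ or $40$.

Suppose that it has label $20$. Since $15\notin[16,31]$, vertex $16$ has label $20$. Since $25\notin[16,24]$, so does vertex $24$. Region $30$ is then a single leaf, so vertex $34$ has label $40$. Since $45\notin[34,44]$, so does vertex $44$. The edge between $44$ and $31$ now violates $(*)$, because $30\notin[31,44]$.

Suppose that vertex $31$ has label $40$. By connectivity, vertex $34$ has label $40$. Region $20$ is a single leaf, so vertex $24$ has label $30$. This violates $(*)$, because $35\notin[24,34]$. ∎

### B.9 Proof of Theorem 5.2

We use the following standard facts.

- If a continuous surjection between compact metric spaces has connected fibers, then preimages of connected sets are connected.
- If $f$ is continuous on a closed topological disc, collapsing each contour to a point gives a *dendrite* (Kronrod, 1950). This is a compact, connected, locally connected metrizable space with no simple closed curve.
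- Any two points of a dendrite $\mathcal T$ are joined by a unique arc, and the arcs between finitely many points form a finite tree $\mathcal T_0$. The map $\rho$ sending a point to the first point of $\mathcal T_0$ on its arc toward $\mathcal T_0$ is a continuous retraction. It is locally constant outside $\mathcal T_0$ (see Nadler, 1992, Chapter X).

**Domains without holes.** Here $\mathcal X$ is a closed topological disc. Let $\pi:\mathcal X\to\mathcal T$ collapse the contours, and write $f=\bar f\circ\pi$ with $\bar f$ continuous. Let $\mathcal T_0$ be the finite tree spanned by the points $\pi(\boldsymbol x_i)$. Give these points weight one, and give its other branch points weight zero. Theorem 4.8 provides a stable $m$-partition of these vertices, with means $\mu_1,\dots,\mu_m$.

We extend the labels along the edges. An edge whose ends have the same label receives that label. On an edge from $u$ with label $j$ to $v$ with label $j'\ne j$, the function $|\bar f-\mu_j|-|\bar f-\mu_{j'}|$ is nonpositive at $u$ and nonnegative at $v$. Switch labels at one of its zeros, keeping the labels of $u$ and $v$. Each label class in $\mathcal T_0$ is now connected, and the absolute residual $\bar e$ is continuous on $\mathcal T_0$.

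Give each $z\in\mathcal T$ the label of $\rho(z)$. The classes stay connected, because the arc from $z$ to $\rho(z)$ has a single label. Outside $\mathcal T_0$, the label is locally constant, so $\bar e$ is continuous there. Continuity at points of $\mathcal T_0$ follows from
$$
|\bar e(z)-\bar e(\rho(z))|\le|\bar f(z)-\bar f(\rho(z))|
$$
and the continuity of $\rho$. The preimages of the classes under $\pi$ are connected, contain locations, and have means $\mu_j$. Their residual $e=\bar e\circ\pi$ is continuous.

**Domains with holes.** Regard $\Gamma$ as a topological graph, and extend its values linearly along the edges to a function $\bar f$. We construct a continuous surjection $\pi:\mathcal X\to\Gamma$ with connected fibers.

First collapse the boundaries of all holes but one to separate points. This gives an annulus, which we identify with a round one. Choose five disjoint closed angular sectors and a closed disc in the interior of each. Map each sector minus its open disc to a cycle vertex. Map the concentric circles of the disc to the points of the attached leaf edge, with the center going to the leaf. Map the radial segments between consecutive sectors to the points of the cycle edges.

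Let $f:=\bar f\circ\pi$, place one location over each leaf, and suppose that a stable partition with $m=5$ exists. Its means are $10,20,30,40,50$.

On each fiber, $e$ is continuous and takes finitely many values, so it is constant. Over a leaf this constant is zero. Over a cycle vertex, the distances to the five means are distinct. Thus each vertex fiber has a single label. The image of each $D_j$ is connected, so these labels define a $5$-partition of $\Gamma$.

A set $D_j$ that meets the preimage of an open edge also contains a location outside it. By connectedness, it meets one of the two end fibers. Hence only the labels of the two ends occur over an edge. If they differ, the connected preimage of the closed edge contains a point in the closures of both sets. There $f$ equals the average of the two labels, by continuity of $e$. Thus $(*)$ holds, which is impossible by Appendix B.8. ∎

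### B.10 Proof of Theorem 5.3

We may assume that the predictions are distinct. Indeed, there are finitely many partitions and stability is a closed condition, so the general case follows by perturbation.

Call a connected set $B$ with nonempty connected complement $A$ *eligible* if some $t$ satisfies both of the following conditions.

- $|t-\mu(A)|\le|t-\mu(B)|$.
- Either $f_a\le t<f_b$ for all edges $\{a,b\}$ with $a\in A$ and $b\in B$, or $f_a\ge t>f_b$ for all such edges.

Suppose that $V\setminus\{v\}$ is partitioned into sets, and that $B'$ is one whose mean is farthest from $f_v$. The mean of $V\setminus B'$ is a convex combination of $f_v$ and the other means. Therefore
$$
|f_v-\mu(V\setminus B')|\le|f_v-\mu(B')|.\tag{6}
$$
Applying (6) to the vertex $v$ of smallest value and the components of $G-v$ shows that an eligible set exists.

Choose an eligible $B$ of minimum size. By symmetry, assume that $f_a\le t<f_b$ on the cut edges. Let $v$ have the smallest value among the vertices of $B$ adjacent to $A$. Consider the affine function
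$$
h(s):=(s-\mu(A))^2-(s-\mu(B))^2,
$$
which has $h(t)\le0$. If $h(f_v)\ge0$, then $h$ is nondecreasing. Hence $h(f_a)\le0\le h(f_b)$ on every cut edge, and the partition is stable.

Suppose instead that $|f_v-\mu(A)|<|f_v-\mu(B)|$. Let $L_1,\dots,L_k$ be those components of $G[\{i\in B:f_i<f_v\}]$ that are adjacent to $v$. By the choice of $v$, none is adjacent to $A$. The set $H:=A\cup\{v\}\cup L_1\cup\dots\cup L_k$ is connected. Every edge from $y\in H$ to $x\notin H$ satisfies $f_y\le f_v<f_x$.

Enlarge each $L_i$ by those components of $G-H$ whose neighbors in $H$ all lie in $L_i$. The enlarged sets and the remaining components of $G-H$ partition $B\setminus\{v\}$. Each of these sets is connected and has a connected complement. Each also satisfies the edge condition for eligibility with $t=f_v$. The remaining components satisfy its first form, and the enlarged sets satisfy its second form.

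The mean $\mu(B)$ is a convex combination of $f_v$ and the means of these sets. Hence at least one of them has a mean farther from $f_v$ than $\mu(A)$ is. By (6), the farthest one is eligible. It is smaller than $B$, which is a contradiction. ∎

### B.11 Proof of Proposition 5.4

Take the path $a,u,b,v,c$, and attach a leaf $z$ to $u$. Set
$$
f_a=(-101,0),\quad f_u=(0,0),\quad f_b=(100,10),
$$
$$
f_z=(100,-10),\quad f_v=(110,-10),\quad f_c=(125,-10).
$$
Let $w_b=w_z=4$, $w_v=1$, $w_a=w_c=R$ and $w_u=1/R$. There are ten $3$-partitions, and each separates $a$ from $c$. The table gives a captive vertex for each, together with the limiting squared distances as $R\to\infty$.

| Regions | Vertex | To its own mean | To an adjacent mean |
|---|---|---|---|
| $a;\ z;\ ubvc$ | $u$ | 15725 | 10201 |
| $a;\ uz;\ bvc$ | $b$ | 1025 | 400 |
| $a;\ uzb;\ vc$ | $v$ | 225 | 200 |
| $a;\ uzbv;\ c$ | $u$ | $828200/81>10224$ | 10201 |
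| $z$ alone, $u$ with $a$ (three cases) | $u$ | 10201 | 10100 |
| $auz;\ b;\ vc$ | $u$ | 10201 | 10100 |
| $auz;\ bv;\ c$ | $v$ | 320 | 225 |
| $auzb;\ v;\ c$ | $b$ | 40501 | 500 |

All inequalities are strict, so they hold for sufficiently large finite $R$. ∎

### B.12 Proof of Theorem 6.1

Let $b_v$ be the largest number of breakpoints in a schedule of $v$. Let $s_v$ be the largest number of breakpoints at which the pull strictly increases. A combined schedule at $p$ has at most $\sum_cb_c$ breakpoints and at most $\sum_cs_c$ strict jumps. By (4), the construction in Appendix B.6 creates no strict jump at an old breakpoint.

A new breakpoint at the right end of $J_q(Y)$ arises only when the piece contains that endpoint and extends beyond it. There are two cases.

- The endpoint is $\max I_q$. This happens for at most one piece.
- The endpoint is $\mu(Y)$. Then the new jump is zero, and the pull of $\Sigma_q^\circ$ passes there from zero to negative values. Pulls are nonincreasing within pieces, so any two such passages are separated by a strict jump. There are at most $1+\sum_cs_c$ of them.

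The left ends are symmetric. Hence
$$
s_p\le\sum_cs_c+2,\qquad b_p\le\sum_cb_c+2\sum_cs_c+4 .
$$
By induction, $s_p\le2|T_p|$ and $b_p\le4|T_p|^2$.

Only the schedules with $q<m$ are needed. Their allocations are found by the usual knapsack recursion over the children, with $O(m^2n)$ operations in total. For each piece, store $w(Y)$ and $\sum_{i\in Y}w_if_i$. Sorting the children's breakpoints and updating these sums constructs one schedule with $O(n^2\log n)$ operations. There are at most $mn$ schedules. The partition is recovered by tracing the chosen root state back through the children.

Every breakpoint is either a weighted mean of input values or a number $f_p\pm\theta_q$. Each $\theta_q$ is a signed sum of at most $2m$ distances from $f_p$ to such means. All numbers therefore have polynomial length. ∎

### B.13 Proof of Corollary 6.2

Here the space of contours is a tree whose vertices are the $n$ locations, and $\bar f$ is strictly monotone on each edge. This tree can be computed in $O(n\log n)$ time (Carr et al., 2003). Theorem 6.1 and the extension in Appendix B.9 give the partition.

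Let $\{u,v\}$ be an edge of the triangulation with $f_u<f_v$. Its image in the tree is a path along which $\bar f$ strictly increases. Consider an edge $(a,b)$ of this path that passes from a region $S$ to a different region $S'$. By stability, the affine function $s\mapsto(s-\mu(S))^2-(s-\mu(S'))^2$ is nonpositive at $f_a$ and nonnegative at $f_b>f_a$. Hence it is nonpositive at $f_u$ and nonnegative at $f_v$.

Along the path, the distance from $f_u$ to the current regional mean therefore never decreases, and the distance from $f_v$ never increases. So neither $u$ nor $v$ is closer to the other's mean than to its own. ∎
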